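# Order-Tight Bounds on the Backhaul Needed for Full Cooperation in Almost Every Multicell Downlink at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much backhaul the Gaussian downlink with $K$ single-antenna base stations and $K$ users needs in order to approach, and to reach, the sum capacity $C_{\rm MIMO}$ of unlimited backhaul. Let the links have equal capacities with total $C_{\rm MIMO}+\Delta$, and let $d=(K-1)^2$. For almost every real channel matrix and every sufficiently large power $P$, we show that the loss in sum capacity is $\exp(-\Theta(\Delta^{1+1/d}))$ when $\Delta$ lies between a constant and a small multiple of $(\log P)^{d/(d+1)}$. The loss is exactly zero beyond a large multiple of the same quantity. The constants depend on the channel. For two cells, the loss is therefore $e^{-\Theta(\Delta^2)}$ in this range, and full cooperation needs an excess backhaul of $\Theta(\sqrt{\log P})$. The converse holds for arbitrary codes and rests on an entropy inequality for sums of dilates. The achievable scheme superposes arithmetic constellations on a dirty-paper code.

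## I. Introduction

In downlink multicell processing, a central processor serves the users through base stations that it reaches over backhaul links. With unlimited links, the system is a MIMO broadcast channel with a known sum capacity $C_{\rm MIMO}$. For finite links, the main achievable schemes are compressed dirty-paper coding [3], [4], reverse compute-and-forward [5], and Marton coding with correlated codewords [6], [7]. Distributed decode-forward comes within a constant of the capacity [8], [9].

For a single receiver, the capacity is known in certain ranges [10]–[12]. For two cells and two users, Yang, Liu, Kang and Shamai [1] improved the cut-set bound in the medium backhaul range; see also [2]. They were motivated by the question of whether the known schemes are good in this range or better ones are needed. Their bound does not settle it: at high SNR it reduces to $C_{\rm MIMO}$ once the total backhaul exceeds $C_{\rm MIMO}$ by a constant, whereas compression never reaches $C_{\rm MIMO}$. Constant-gap results do not settle it either, since the whole loss is smaller than their gap. In particular, it has remained unknown where the medium range ends. This is the downlink counterpart of Cover's problem for the relay channel [13].

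In this paper, we answer both questions at high SNR, up to constant factors in the excess backhaul, for almost every channel with $K$ base stations and $K$ users. The loss relative to $C_{\rm MIMO}$ decays faster than any exponential in the excess backhaul, so compression is not order-optimal. The loss nevertheless stays positive until the excess is a power of $\log P$, so the bound of [1] is not tight either.

The answer depends on the arithmetic of the channel gains. Such dependence is known for the degrees of freedom of interference channels and of compute-and-forward [14]–[16]. The closest mathematical precedent concerns finite sets $\mathcal A\subset\mathbb R$ and transcendental $\lambda$: the least possible size of $\mathcal A+\lambda\mathcal A$ is $|\mathcal A|\exp(\Theta(\sqrt{\log|\mathcal A|}))$, by Konyagin and Łaba [17] and Conlon and Lim [18]. That result counts exact coincidences among real numbers. Our converse must handle approximate coincidences among dependent vectors of unbounded length, and it uses a different argument.

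## II. System Model

We consider the $K$-user version of the multiple access diamond channel of [1], with $K\ge2$. The source node has independent uniform messages $W_1,\dots,W_K$ of rates $R_1,\dots,R_K$. A code of length $n$ maps them to one index in $\{1,\dots,\lfloor e^{nC_j}\rfloor\}$ for each Relay $j$. Relay $j$ maps its index to a sequence $x_j^n$ with $\|x_j^n\|^2\le nP$. In each channel use,

$$\mathbf Y=\mathbf H\mathbf X+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(0,\mathbf I),$$

where $\mathbf H=(h_{kj})$ is a real $K\times K$ matrix. Destination $k$ decodes $W_k$ from $Y_k^n$. Unequal powers in fixed ratios can be absorbed into $\mathbf H$.

The sum capacity $C_{\rm sum}$ is the supremum of the sum rates achievable with vanishing average error probability, and $C_{\rm MIMO}$ is its value for unlimited links. When $C_1=\dots=C_K=C$, we define the *excess backhaul* and the *gap to the simple cut-set bound* as

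$$\Delta\triangleq KC-C_{\rm MIMO},\qquad \varepsilon(\Delta)\triangleq\min\{KC,\,C_{\rm MIMO}\}-C_{\rm sum}.$$

Logarithms are natural. All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $\mathbf H$.

## III. Bounds on the Sum Capacity of the $K$-User Gaussian Multiple Access Diamond Channel

We call $\mathbf H$ *regular* if it is invertible and $\mathbf G=(g_{jk})\triangleq\mathbf H^{-1}$ has no zero entry. Define the cross ratios

$$\lambda_{jk}\triangleq\frac{g_{jk}\,g_{11}}{g_{j1}\,g_{1k}}.$$

Then $\lambda_{j1}=\lambda_{1k}=1$. The other $d\triangleq(K-1)^2$ cross ratios form a vector $\boldsymbol\lambda\in\mathbb R^d$.

For a nonzero integer polynomial $p$ in $d$ variables, let $\|p\|$ be the sum of the absolute values of its coefficients, and let

$$t(p)\triangleq1+\deg p+\log\|p\|.$$

We call a regular $\mathbf H$ *generic* if there is a constant $c_0$ such that

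$$|p(\boldsymbol\lambda)|\ge\exp\big(-c_0\,t(p)^{d+1}\big)\quad\text{for all such }p.\tag{1}$$

Lebesgue-almost every point of $\mathbb R^d$ satisfies (1) for some $c_0$. This is a theorem of Nesterenko [19] for $d=1$ and of Mikhailov [20] for general $d$. The vector $\boldsymbol\lambda$, together with the first row and column of $\mathbf G$, gives smooth coordinates on the regular matrices. Hence almost every $\mathbf H$ is generic.

Our main result is as follows.

**Theorem 1.** *For every generic $\mathbf H$ there is a constant $c>1$ such that the following hold for all $P\ge c$.*

1. *If $\Delta\le-c$, then $C_{\rm sum}=KC$.*
2. *If $0\le\Delta\le c^{-1}(\log P)^{d/(d+1)}$, then*
$$c^{-1}\exp\big(-c\,\Delta^{1+1/d}\big)\le C_{\rm MIMO}-C_{\rm sum}\le c\exp\big(-c^{-1}\Delta^{1+1/d}\big).$$
3. *If $\Delta\ge c(\log P)^{d/(d+1)}$, then $C_{\rm sum}=C_{\rm MIMO}$.*

*Proof:* See Appendix C.

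The converse comes from the next bound, which needs neither genericity nor equal links.

**Theorem 2.** *For every regular $\mathbf H$ there is a constant $c>1$ with the following property. Let $P\ge c$, $\Delta\ge0$ and $\sum_jC_j\le C_{\rm MIMO}+\Delta$. Then every nonzero integer polynomial $p$ with $|p(\boldsymbol\lambda)|\le e^{-c(1+\Delta)t(p)}$ gives*

$$C_{\rm sum}\le C_{\rm MIMO}+\frac1P-p(\boldsymbol\lambda)^2.$$

*Proof:* See Appendix B.

Thus, for generic $\mathbf H$, the least total backhaul that achieves $C_{\rm MIMO}$ is $C_{\rm MIMO}+\Theta((\log P)^{d/(d+1)})$, even if it may be divided unequally. We can also say exactly when a bounded excess is asymptotically enough.

**Theorem 3.** *Let $\mathbf H$ be regular. There is a fixed $\Delta\ge0$ with $\lim_{P\to\infty}\varepsilon(\Delta)=0$ if and only if every $\lambda_{jk}$ is algebraic.*

*Proof:* See Appendix D.

The converse has three ingredients.

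1. A nearly optimal code lets each user estimate its noiseless received signal far below the noise level. We show this with the I-MMSE relation [21].
2. A small excess backhaul makes this signal nearly closed under addition and under multiplication by the cross ratios. This uses the entropic Balog–Szemerédi–Gowers argument [22]–[24].
3. The signal is then nearly closed under multiplication by $p(\boldsymbol\lambda)$, at a cost linear in $t(p)$. This is Lemma 2, whose proof combines Petridis's minimization idea [25] with a fibring inequality as in [24].

The first and third properties are incompatible when $p(\boldsymbol\lambda)$ is too small.

For achievability, each dirty-paper codeword is split into a low-rate part sent to all relays and a part drawn from a scalar constellation. The constellations are Bohr sets, and sets of polynomial values as in [15], [17]. Random weights, in the spirit of Marstrand's projection theorem, spread them evenly.

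## IV. Comparison for Two Cells

The channel of [1] is $Y_1=X_1+aX_2+Z_1$, $Y_2=bX_1+X_2+Z_2$. It is regular when $ab\notin\{0,1\}$. Then $d=1$, $\boldsymbol\lambda=1/(ab)$, and $C_{\rm MIMO}=\log P+\log|1-ab|+O(1/P)$.

By Lemma 1 below, the optimal input correlation is $O(1/P)$. At this correlation, every term in the bound of [1] is at least $C_{\rm MIMO}$ once $\Delta>\max\{0,\log|1-ab|\}$ and $P$ is large. Compression with Gaussian quantization noise of variance $\sigma^2$ uses $C=\frac12\log(P/\sigma^2)$ and loses a rate of order $\sigma^2$. For almost every $(a,b)$ and large $P$, the comparison is as follows.

| | Loss for $1\ll\Delta\ll\sqrt{\log P}$ | Excess at which the loss is zero |
|---|---|---|
| Upper bound of [1] | no loss detected | $O(1)$ not excluded |
| Gaussian compression | $\Theta(e^{-\Delta})$ | never |
| Both messages to both relays | not feasible at full rate | $\log P+O(1)$ |
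| Sum capacity (Theorem 1) | $e^{-\Theta(\Delta^2)}$ | $\Theta(\sqrt{\log P})$ |

The two examples plotted in [1] have $ab=\pm0.81$, so they fall in the algebraic case of Theorem 3. Our theorems require large $P$ and make no claim about the value $P=10$ used there.

## V. Conclusion

For almost every $K\times K$ downlink at high SNR, we have found the order of the excess backhaul needed to approach the fully cooperative sum capacity, and of that needed to reach it. Both a better scheme and a stronger converse were required. We have not determined the constants in Theorem 1, the exact sum capacity inside the medium range, or the behavior at low SNR.

## Appendix A: Two Lemmas

We use Marton's inner bound in its successive form [26, Ch. 8]. For auxiliary variables $U_1,\dots,U_K$ jointly distributed with the input, a broadcast channel supports the sum rate

$$\sum_k\big[I(U_k;Y_k)-I(U_k;U^{k-1})\big].\tag{2}$$

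### 1) Unlimited backhaul

The first lemma is the high-SNR form of the known least favorable noise solution [29], [30].

**Lemma 1.** *Let $\mathbf H$ be invertible and $P$ large. There are a matrix $\mathbf G_P=\mathbf G+O(1/P)$ and a centered Gaussian vector $\mathbf U$ with covariance $P\mathbf H\mathbf H^T+O(1)$ such that the input $\mathbf X=\mathbf G_P\mathbf U$ has $E[X_j^2]=P$, has $\sigma_k^2\triangleq E[(U_k-Y_k)^2]=1+O(1/P)$, and satisfies*

$$C_{\rm MIMO}=h(\mathbf U)-\frac12\sum_k\log(2\pi e\sigma_k^2)=\frac12\log\det(P\mathbf H\mathbf H^T)+O(1/P).\tag{3}$$

*Proof:* For positive diagonal matrices $\mathbf D,\boldsymbol\Psi$, put

$$\mathbf K_Y=P\mathbf H\mathbf D\mathbf H^T,\qquad\boldsymbol\Sigma=(\boldsymbol\Psi+\mathbf K_Y^{-1})^{-1},\qquad\mathbf K_X=P\mathbf D-\mathbf G\boldsymbol\Sigma\mathbf G^T.$$

We require $\boldsymbol\Sigma$ and $\mathbf K_X/P$ to have unit diagonals. These equations are smooth in $(\mathbf D,\boldsymbol\Psi,1/P)$, and at $1/P=0$ they read $\boldsymbol\Psi^{-1}=\mathbf D=\mathbf I$. The implicit function theorem gives a solution with $\mathbf D,\boldsymbol\Psi,\boldsymbol\Sigma=\mathbf I+O(1/P)$. In particular, $\mathbf K_X\succ0$.

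The capacity depends only on the noise marginals, so we may give the noise covariance $\boldsymbol\Sigma$. For every admissible input,

$$E[\mathbf Y^T\mathbf K_Y^{-1}\mathbf Y]=\sum_j\frac{E[X_j^2]}{PD_{jj}}+\operatorname{tr}(\mathbf K_Y^{-1}\boldsymbol\Sigma)\le K,$$

because the full-power input $\mathcal N(0,\mathbf K_X)$ has output covariance $\mathbf K_Y$. Hence $h(\mathbf Y)\le\frac12\log\det(2\pi e\mathbf K_Y)$. Letting the receivers cooperate gives $C_{\rm MIMO}\le\frac12\log(\det\mathbf K_Y/\det\boldsymbol\Sigma)$.

Now take $\mathbf X\sim\mathcal N(0,\mathbf K_X)$, $\mathbf G_P=\mathbf G\boldsymbol\Sigma\boldsymbol\Psi$ and $\mathbf U=\mathbf G_P^{-1}\mathbf X$. From $\boldsymbol\Sigma^{-1}(\mathbf K_Y-\boldsymbol\Sigma)=\boldsymbol\Psi\mathbf K_Y$, we get

$$E[\mathbf U\mathbf Y^T]=\mathbf K_Y,\qquad E[\mathbf U\mathbf U^T]=\mathbf K_Y\boldsymbol\Sigma^{-1}\boldsymbol\Psi^{-1}=\mathbf K_Y+\boldsymbol\Psi^{-1}.$$

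Thus $\sigma_k^2=1/\Psi_{kk}$, and the middle expression in (3) equals the upper bound just found. It is achievable because (2) equals $h(\mathbf U)-\sum_kh(U_k|Y_k)$. ∎

### 2) An entropy inequality for sums of dilates

For independent random vectors, define

$$\nu(A;B)\triangleq h(A+B)-h(A)=I(B;A+B)\ge0.$$

The two arguments of $\nu$ always stand for independent copies. We have $\nu(xA;xB)=\nu(A;B)$ for $x\ne0$. For independent $A,B,B'$, data processing gives

$$\nu(A+B';B)\le\nu(A;B).\tag{4}$$

Expanding $h(A+B+B')$ and applying (4), we obtain

$$\nu(A;B+B')\le\nu(A;B)+\nu(A;B'),\qquad\nu(A;B')\le\nu(A;B)+\nu(B;B').\tag{5}$$

Let $(\gamma_1,\dots,\gamma_{d+3})=(1,1,-1,\boldsymbol\lambda)$. Write $\Gamma A\triangleq\sum_i\gamma_iA^{(i)}$, where the $A^{(i)}$ are independent copies of $A$.

**Lemma 2.** *Let $A$ be a random vector in $\mathbb R^n$ with finite second moment and finite differential entropy, and let $\boldsymbol\lambda$ have nonzero entries. For every nonzero integer polynomial $p$,*

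$$\nu(A;p(\boldsymbol\lambda)A)\le12\,t(p)\,\big[h(\Gamma A)-h(A)\big].$$

*Proof:* Let $\phi=h(\Gamma A)-h(A)$, $J=\|p\|$, and $s=\deg p+1+\lceil2\log_2J\rceil\le3t(p)$.

We work with pairs $\mathsf B=(B,T_B)$ consisting of a vector and side information, and write $h(\mathsf B)=h(B|T_B)$. Scalars act on the vector only. To add independent pairs, we add the vectors and keep all the side information. Inequalities (4) and (5) hold for pairs. Define

$$F(\mathsf B)\triangleq h(\Gamma\mathsf B)-(1+1/s)\,h(\mathsf B).$$

*Choice of side information.* Over pairs $(A,T)$ with $I(A;T)<\infty$, the function $F$ is at least $-h(A)/s$. Fix $\zeta>0$. Choose $\mathsf A=(A,T)$ whose value is within $\zeta$ of the infimum and is no larger than the value for constant $T$. Let $u_i=h(\Gamma^i\mathsf A)-h(\mathsf A)$. The second requirement says that

$$u_1+I(A;T)/s\le\phi.\tag{6}$$

*Growth of $u_i$.* Let $\mathsf B$ be a sum of independent dilates of $\mathsf A$, and let $x\ne0$. For a further independent copy $(A,T)$, let $\mathsf A^+=(A,(T,T_B,B+xA))$. We have

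$$\begin{aligned}h(\mathsf B)+h(\mathsf A)&=h(\mathsf B+x\mathsf A)+h(\mathsf A^+),\\ h(\Gamma\mathsf B)+h(\Gamma\mathsf A)&\ge h(\Gamma(\mathsf B+x\mathsf A))+h(\Gamma\mathsf A^+).\end{aligned}$$

Both lines follow from the chain rule. In the second, we have also conditioned on each $B^{(i)}+xA^{(i)}$ instead of only on their weighted sum. The first line shows that $h(\mathsf A^+)$ is finite, so $F(\mathsf A^+)\ge F(\mathsf A)-\zeta$. Combining the two lines gives

$$F(\mathsf B+x\mathsf A)\le F(\mathsf B)+\zeta.$$

The pair $\Gamma^i\mathsf A$ is a sum of $(d+3)^i$ independent dilates, one of which is $\mathsf A$. Adding them one at a time gives $F(\Gamma^i\mathsf A)\le F(\mathsf A)+\zeta'$ for $i\le s$, where $\zeta'=(d+3)^s\zeta$. Equivalently, $u_{i+1}\le(1+1/s)u_i+u_1+\zeta'$. Since $u_0=0$,

$$u_s\le(e-1)s(u_1+\zeta')\le2s(u_1+\zeta').\tag{7}$$

*Absorbing the polynomial.* Write $x=p(\boldsymbol\lambda)=x_1+\dots+x_J$, where each $x_i$ is a signed monomial. Every signed monomial of degree at most $\deg p$ occurs at least $J^2$ times as a coefficient in $\Gamma^s\mathsf A$. Indeed, $\deg p+1$ factors suffice to produce it, and each remaining factor offers two choices of $1$. The coefficient $1$ occurs at least $2^s\ge J+1$ times.

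Let $\mathsf B_1,\dots,\mathsf B_J$ be independent, each a sum of $J$ copies of $\mathsf A$. Then $\mathsf V=\sum_ix_i\mathsf B_i$ and $\mathsf B_1+\mathsf A$ are both partial sums of $\Gamma^s\mathsf A$. Let $A'$ be the vector of one more copy of $\mathsf A$. Conditioning throughout on all side information, we have

$$\nu(\mathsf V;x\mathsf A)=I\Big(A';\sum_ix_i(B_i+A')\Big)\le\sum_iI(A';B_i+A')=J\,\nu(\mathsf B_1;\mathsf A)\le h(\mathsf B_1+\mathsf A)-h(\mathsf A)\le u_s.$$

The first inequality holds because the $B_i+A'$ are independent given $A'$. The second holds because, by (4), successive copies of $\mathsf A$ add nonincreasing amounts of entropy. Using (4) again,

$$h(\mathsf A+x\mathsf A')\le h(\Gamma^s\mathsf A+x\mathsf A')\le h(\Gamma^s\mathsf A)+\nu(\mathsf V;x\mathsf A)\le h(\mathsf A)+2u_s.$$

Removing the side information raises the left side by at most $2I(A;T)$, and $h(\mathsf A)=h(A)-I(A;T)$. By (6) and (7),

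$$\nu(A;xA)\le I(A;T)+2u_s\le4s(\phi+\zeta').$$

Letting $\zeta\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $\delta=|p(\boldsymbol\lambda)|\le1$ and $\kappa=1+\Delta$. Suppose that a sum rate $R\ge C_{\rm MIMO}+1/P-\delta^2$ is achievable. Since $R\le C_{\rm MIMO}$, we have $1/P\le\delta^2$. We show that

$$\log(1/\delta)=O(\kappa\,t(p)),\tag{8}$$

which contradicts the hypothesis on $p$ when $c$ is large.

In this appendix, $X_j$, $Y_k$ and the noiseless outputs $S_k=\sum_jh_{kj}X_j$ denote length-$n$ sequences. Information quantities and squared errors are divided by $n$. We take $n$ so large that all Fano terms are at most $\delta^2$. The subscript $-k$ collects the indices other than $k$. Each letter $N$ denotes a standard Gaussian vector independent of everything else.

### 1) Each user can estimate its noiseless output

Let $q$ be the density of $n$ independent $\mathcal N(0,P\mathbf H\mathbf H^T)$ vectors. The power constraints and Fano's inequality give, respectively,

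$$-\tfrac1nE\log q(\mathbf Y)\le\tfrac12\log\det(2\pi eP\mathbf H\mathbf H^T)+O(1/P),\qquad h(\mathbf Y)\ge R+\tfrac K2\log(2\pi e)-O(\delta^2).$$

By (3), $D(P_{\mathbf Y}\|q)=O(\delta^2)$. Since each $h(Y_k)\le\frac12\log P+O(1)$, we also have

$$h(Y_1)\ge\tfrac12\log P-O(1).\tag{9}$$

Let $Y_k'=Y_k+N$. The conditional density $q(y_{-k}|y_k)$ is Gaussian. Its mean is a fixed linear function of $y_k$, and its covariance is proportional to $P$. Hence

$$\begin{aligned}h(Y_{-k}|Y_k')&\le-\tfrac1nE\log q(Y_{-k}|Y_k')\\&=-\tfrac1nE\log q(Y_{-k}|Y_k)+O(1/P)\\&\le h(Y_{-k}|Y_k)+O(\delta^2),\end{aligned}$$

where the last step follows from the chain rule for divergence. Thus $I(Y_{-k};Y_k|Y_k')=O(\delta^2)$. Since $S_k$ is a function of the messages,

$$I(S_k;Y_k|Y_k',W_k)\le I(W_{-k};Y_k,W_k|Y_k')\le I(Y_{-k};Y_k|Y_k')+H(W_k|Y_k)+H(W_{-k}|Y_{-k})=O(\delta^2).$$

By the I-MMSE relation [21], the left side equals $\frac12\int_{1/2}^1\operatorname{mmse}(S_k|\sqrt\gamma S_k+N,W_k)\,d\gamma$. The integrand is nonincreasing, so

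$$\operatorname{mmse}(S_k|Y_k,W_k)=O(\delta^2).\tag{10}$$

### 2) Entropies at resolution $\delta$

Let $h_0=\frac12\log P+\log\delta$, and define

$$A_k=g_{1k}(S_k+\delta N_k),\qquad B_j=\sum_k\lambda_{jk}A_k=\frac{g_{11}}{g_{j1}}\Big(X_j+\delta\sum_kg_{jk}N_k\Big).$$

Write $\mathbf A=(A_1,\dots,A_K)$. We have

$$\begin{aligned}h(A_k)&\le I(S_k;Y_k)+H(W_k|Y_k)+h(A_k|Y_k,W_k)\le h_0+O(1),\\ h(\mathbf A)&\ge I(\mathbf X;\mathbf Y)+K\log\delta-O(1)\ge Kh_0-O(1),\\ h(B_j)&\le H(X_j)+\log\delta+O(1)\le C_j+\log\delta+O(1).\end{aligned}$$

The first line follows from (10), the second from $\delta\le1$, and the third from the backhaul constraint. The first two lines give $h(A_k|A_{-k})\ge h_0-O(1)$, and hence $h(B_j)\ge h(A_1|A_{-1})\ge h_0-O(1)$. The third gives $\sum_jh(B_j)\le Kh_0+O(\kappa)$. Therefore

$$h(A_k)=h_0+O(\kappa),\qquad h(B_j)=h_0+O(\kappa),\qquad h(\mathbf A)=Kh_0+O(\kappa).\tag{11}$$

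### 3) From dependent sums to independent sums

Fix $k$, choose $l\ne k$, and let $T_k^0=(B_1,(A_i)_{i\ne k,l})$. The map $\mathbf A\mapsto(A_k,T_k^0)$ preserves volume, so (11) gives

$$h(A_k|T_k^0)=h(\mathbf A)-h(T_k^0)\ge h_0-O(\kappa).\tag{12}$$

Let $(A_k',A_l')$ be a conditionally independent copy of $(A_k,A_l)$ given $T_k^0$. Since $T_k^0$ determines $A_k+A_l$, we may define $\Xi=A_k-A_k'=A_l'-A_l$. Submodularity gives

$$h(\Xi)+h(\Xi,A_k,A_l)\le h(\Xi,A_k)+h(\Xi,A_l)\le2h(A_k)+2h(A_l).$$

Moreover, $h(\Xi,A_k,A_l)\ge h(A_k,A_l)+h(A_k'|T_k^0)\ge3h_0-O(\kappa)$. Hence

$$h(\Xi)\le h_0+O(\kappa).\tag{13}$$

Generate $T_k$ from $A_k$ through the kernel $P_{T_k^0|A_k}$, independently for different $k$ given $\mathbf A$. Let $T=(T_1,\dots,T_K)$. By (12),

$$I(\mathbf A;T)\le\sum_kI(A_k;T_k)=O(\kappa).\tag{14}$$

*From now on, entropies are conditioned on $T$, and copies are conditionally independent given $T$.* By (14), the estimates (11) still hold.

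Write $V\approx V'$ if $h(V)$, $h(V')$ and the entropy of the sum of independent copies of $V$ and $V'$ are all $h_0+O(\kappa)$. This relation is symmetric, and it is transitive by (5). It is preserved when both sides are multiplied by a fixed nonzero constant. We use these rules a bounded number of times.

Let the law of $A_k^*$ given $T$ be the law of $A_k$ given $T_k$ alone. Both $A_k-A_k^*$ and the difference of two copies of $A_k^*$ have the unconditional law of $\Xi$. So (12) and (13) give $A_k\approx-A_k^*$ and $A_k^*\approx-A_k^*$. Consequently,

$$A_k\approx A_k,\qquad A_k\approx-A_k^*\approx A_k^*\approx-A_k.$$

Next, add a fresh copy $A_k'$ to the $k$th component of $\mathbf A$. By data processing,

$$\nu(B_j;\lambda_{jk}A_k)\le I(A_k';A_k+A_k',A_{-k})\le h(A_k+A_k')+\sum_{i\ne k}h(A_i)-h(\mathbf A)=O(\kappa).$$

Thus $B_j\approx\lambda_{jk}A_k$ for all $j,k$. Since $\lambda_{j1}=\lambda_{1k}=1$,

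$$A_1\approx B_j\approx\lambda_{jk}A_k\approx\lambda_{jk}B_1\approx\lambda_{jk}A_1.$$

By (5), $h(\Gamma A_1)-h(A_1)=O(\kappa)$.

Let $A=A_1/g_{11}=S_1+\delta N_1$, $x=p(\boldsymbol\lambda)$ and $B=A+xA'$, where $A'$ is a copy of $A$. Applying Lemma 2 for each value of $T$ and averaging, we obtain

$$h(B)\le h_0+O(\kappa\,t(p)).\tag{15}$$

### 4) A lower bound on $h(B)$

By (4) and $|x|=\delta$,

$$\begin{aligned}h(A+N'')&\le h(B+xN'+N'')\\&=h(B)+\nu(B;xN')+\nu(B+xN';N'')\\&\le h(B)+\nu(A;\delta N')+\nu(A+N';N''/\delta).\end{aligned}\tag{16}$$

Without the conditioning on $T$, the three terms other than $h(B)$ are bounded as follows.

- By (9), $h(A+N'')\ge\frac12\log P-O(1)$.
- By (4), $\nu(A;\delta N')\le\nu(\delta N_1;\delta N')=\frac12\log2$.
- Since $\delta^{-2}\le P$, the vector $A+N'+N''/\delta$ has power $O(P)$. Together with (9), this gives $\nu(A+N';N''/\delta)=O(1)$.

By (14), conditioning on $T$ changes each of these by $O(\kappa)$. Hence (16) gives $h(B)\ge\frac12\log P-O(\kappa)$. Comparing with (15) proves (8). ∎

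## Appendix C: Proof of Theorem 1

### 1) The backhaul-limited range

We show that $C_{\rm sum}=\sum_jC_j$ whenever $\mathbf H$ is invertible and every $C_j\le\frac12\log P-c'$, for a constant $c'$. By (3), this proves part 1. The converse is the cut-set bound. The scheme combines rounding as in [28] with linear hashing as in [27].

Let $s=K\max_j\sum_k|g_{jk}|$, and restrict the relay symbols to $s\mathbb Z\cap[0,\sqrt P]$. For sequences $x_1,\dots,x_K$, define componentwise

$$M_k=\sum_j\lfloor h_{kj}x_j\rfloor\in\mathbb Z^n.$$

Each component of $\sum_jh_{kj}x_j-M_k$ lies in $[0,K)$. By the choice of $s$, the tuple $(M_1,\dots,M_K)$ determines the inputs.

With probability tending to one, $\lfloor Y_k^n\rfloor-M_k$ lies in the set $\mathcal E$ of integer vectors of norm at most $(K+2)\sqrt n$. This set has $e^{O(n)}$ elements. Take a prime $q$ between $|\mathcal E|^2$ and $2|\mathcal E|^2$. A union bound over a random linear map shows that some homomorphism $\varphi:\mathbb Z^n\to\mathbb Z_q$ is injective on $\mathcal E$.

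By the pigeonhole principle, Relay $j$ has at least $(\sqrt P/s)^nq^{-K}$ sequences on which the $K$ values $\varphi(\lfloor h_{kj}x_j\rfloor)$ are constant. For large $c'$, we can select a set $\mathcal X_j$ of $\lfloor e^{nC_j}\rfloor$ of them. On $\prod_j\mathcal X_j$, the value $\varphi(M_k)$ is a known constant. So Destination $k$ can recover $\lfloor Y_k^n\rfloor-M_k$ with high probability, and $H(M_k|Y_k^n)=o(n)$.

Regard a block as one use of a broadcast channel with input alphabet $\prod_j\mathcal X_j$. Every input meets the backhaul and power constraints. With a uniform input and $U_k=M_k$, the rate (2) is

$$H(M_1,\dots,M_K)-\sum_kH(M_k|Y_k^n)=n\sum_jC_j-o(n).$$

### 2) A coding scheme for a given constellation

Let $g^P_{jk}$ be the entries of the matrix $\mathbf G_P$ of Lemma 1. Its cross ratios are $\lambda^P_{jk}=\lambda_{jk}+O(1/P)$. A set is *$\rho$-separated* if its points are at least $\rho$ apart.

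For $\kappa\ge0$ and $0\le\delta\le1$, a *$(\kappa,\delta)$-constellation* is a $1$-separated set $\mathcal A\subset[-\sqrt P,\sqrt P]$ such that:

- $|\mathcal A|\ge\sqrt Pe^{-\kappa}$;
- for each $j$, the sumset $\lambda^P_{j1}\mathcal A+\dots+\lambda^P_{jK}\mathcal A$ lies within distance $\delta$ of a set $\mathcal Q_j$ of at most $\sqrt Pe^\kappa$ points.

**Lemma 3.** *Let $\mathbf H$ be regular and $P$ large. If a $(\kappa,\delta)$-constellation exists, then $\varepsilon(\Delta)=O(\delta^2)$ for all $\Delta\ge c_1(1+\kappa)$, where $c_1$ is a constant. In particular, $\delta=0$ gives $\varepsilon(\Delta)=0$.*

*Proof:* Take $\mathbf U$ from Lemma 1. Let $A_1,\dots,A_K$ be uniform on $\mathcal A$, independent of each other and of $\mathbf U$. Let $Q_j$ be a point of $\mathcal Q_j$ nearest to $\sum_k\lambda^P_{jk}A_k$. Define

$$V_k=\theta U_k-\frac{A_k}{g^P_{1k}},\qquad X_j=\sum_kg^P_{jk}V_k+\frac{g^P_{j1}}{g^P_{11}}Q_j.\tag{17}$$

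Then $\mathbf X=\theta\mathbf G_P\mathbf U+\mathbf e$, where $\mathbf e=O(\delta)$ is independent of $\mathbf U$. We can choose $\theta\le1$ with $\theta=1-O(\delta^2/P)$ so that $E[X_j^2]\le P$. Moreover,

$$E[(\theta U_k-Y_k)^2]\le\sigma_k^2+O(\delta^2).\tag{18}$$

*Rates.* Define

$$I_k=I(V_k,A_k;Y_k),\qquad J_k=I(A_k;Y_k|V_k),\qquad E_k=I(V_k,A_k;V^{k-1},A^{k-1}).$$

We have $E_k=I(U_k;U^{k-1})=O(1)$. By (18) and the power constraint, $I_k=\frac12\log P+O(1)$. So the rates $R_k=I_k-E_k$ are positive. By (3) and (18),

$$\sum_kR_k\ge h(\theta\mathbf U)-\sum_kh(\theta U_k|Y_k)\ge C_{\rm MIMO}-O(\delta^2).$$

Next, $I(A_k;V_k)=O(1)$, since this is a Gaussian channel of bounded SNR. By (18), the integer $\lfloor A_k\rfloor-\lfloor g^P_{1k}(Y_k-V_k)\rfloor$ has bounded second moment, and hence bounded entropy. Since $\lfloor A_k\rfloor$ determines $A_k$, we get $H(A_k|V_k,Y_k)=O(1)$. Therefore $J_k\ge\log|\mathcal A|-O(1)$. With $R_k''=\min\{R_k,J_k\}$,

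$$I_k-R_k''=\max\{E_k,I_k-J_k\}\le\kappa+O(1).\tag{19}$$

*Coding.* We use superposition coding with successive Marton encoding, and omit arbitrarily small backoffs in rates and power. Split $W_k$ into $(W_k',W_k'')$, where $W_k''$ has rate $R_k''$. Draw independent cloud centers $V_k^n(w_k',l_k)$, where the bin index $l_k$ has rate $E_k$ and is omitted if $E_k=0$. For each center, draw satellites $A_k^n(w_k',l_k,w_k'')$ from $P_{A_k|V_k}$.

For $k=1,\dots,K$ in turn, the source takes the first $l_k$ that makes its pair jointly typical with the pairs already chosen. The candidate pairs are independent, so the covering lemma applies. Destination $k$ decodes by joint typicality. The satellite rate is at most $J_k$ and the total codebook rate is $I_k$, so the packing lemma applies [26, Ch. 3]. A rejected candidate is conditioned only on an event of probability tending to one, which does not affect the packing bound.

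To reduce to finite alphabets, quantize $V_k$ and $Y_k$ finely and keep the formula for $X_j$ in (17). This cannot increase $E_k$ or $I(A_k;V_k)$. By lower semicontinuity, it decreases $I_k$ and $J_k=I(A_k;V_k,Y_k)-I(A_k;V_k)$ arbitrarily little.

*Backhaul.* The source sends Relay $j$ all the cloud indices $(w_k',l_k)$ and the $n$ symbols $Q_j$. The relay forms $X_j^n$ by (17). It sends zero if this sequence violates the power constraint, which has vanishing probability. By (19), the link rate is at most $\frac12\log P+(K+1)\kappa+O(1)$. Since $C=\frac12\log P+\Delta/K+O(1)$, the lemma follows. ∎

### 3) Construction of the constellations

**Lemma 4.** *Let $\mathbf H$ be generic. There are positive integers $m$ and $\ell_0$ such that the following hold for every integer $\ell\ge\ell_0$ with $L\triangleq2^{m\ell^{d+1}}\le\sqrt P$.*

*(a) There is an $(O(\ell^d),O(1/L))$-constellation.*

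*(b) If $\ell$ is the largest such integer, there is an $(O(\ell^d),0)$-constellation.*

*Proof:* Let $\mathcal P_r$ be the set of polynomials of degree less than $r$ in each variable with coefficients in $\{0,\dots,2^r-1\}$, and let $\mathcal P_0=\{0\}$. Its size is $L_r=2^{r^{d+1}}$. A nonzero difference of two of its elements has $t(p)=O(r)$. By (1), the values of $\mathcal P_r$ at $\boldsymbol\lambda$ are distinct and $L_r^{-c_2}$-separated, for a constant $c_2>0$.

Fix $m\ge2^{d+1}c_2$. For $1\le u\le L$, let $r(u)$ be the largest $r\le\ell$ with $L_r^{c_2}\le u$. If $r=r(u)<\ell$, then $u<L_{r+1}^{c_2}\le(2L_r)^m$. If $r(u)=\ell$, then $u\le L_\ell^m$. In both cases,

$$\text{the values of }\mathcal P_{r(u)}\text{ are }\tfrac1u\text{-separated, and }\ L_{r(u)}^{-m}\le 2^m/u.\tag{20}$$

In each part, we start with $\omega_1,\dots,\omega_m$ independent and uniform on $[-\frac12,\frac12]$.

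*Part (a).* Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$, and let $\tau=2^{-\ell-4}$. Let $\mathcal B_0$ be the set of real $v$ with $\langle\boldsymbol\lambda^\alpha v\rangle\le4\tau$ for all $\alpha\in\{0,\dots,\ell-1\}^d$. For $r=r(u)$, consider

$$f(v)=\sum_{p\in\mathcal P_r}e^{2\pi\mathrm ip(\boldsymbol\lambda)v}=\prod_{\alpha\in\{0,\dots,r-1\}^d}\ \sum_{a=0}^{2^r-1}e^{2\pi\mathrm ia\boldsymbol\lambda^\alpha v}.$$

For $v\in\mathcal B_0$, the terms of each inner sum lie in an arc of length $\pi/2$. Hence $|f(v)|\ge2^{-\ell^d}L_r$. By (20) and the Fourier transform of the Fejér kernel,

$$\int_{\mathbb R}\Big(\frac{\sin(\pi v/u)}{\pi v/u}\Big)^2|f(v)|^2dv=uL_r.$$

The kernel is at least $4/\pi^2$ on $[-u/2,u/2]$. So $\mathcal B_0$ occupies at most a fraction $3\cdot4^{\ell^d}/L_r$ of this interval.

Define the Bohr sets

$$\mathcal B(r,\eta)=\big\{v:\langle\omega_i\boldsymbol\lambda^\alpha v\rangle\le\eta\text{ for all }i\le m,\ \alpha\in\{0,\dots,r-1\}^d\big\}.$$

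For $1\le|v|\le L$, the preceding estimate and (20) give $\Pr[v\in\mathcal B(\ell,4\tau)]\le e^{O(\ell^d)}/|v|$. Integrating over $v$, we can fix $\omega$ so that $\mathcal B(\ell,4\tau)\cap[-L,L]$ has measure at most $e^{O(\ell^d)}$. Differences of points of $\mathcal B(\ell,2\tau)$ lie in $\mathcal B(\ell,4\tau)$. Therefore

$$\text{every interval of length }L\text{ meets }\mathcal B(\ell,2\tau)\text{ in measure at most }e^{O(\ell^d)}.\tag{21}$$

Let $\mathcal D=\mathcal B(\ell+1,\tau/K)$, which is contained in $\mathcal B(\ell,2\tau)$. Its defining frequencies map $\mathbb R$ to a torus of dimension $m(\ell+1)^d$. Divide this torus into

$$(K/\tau)^{m(\ell+1)^d}=Le^{O(\ell^d)}$$

cubes of side $\tau/K$. Some subset of $[0,L\sqrt P]$ of measure at least $\sqrt Pe^{-O(\ell^d)}$ maps into one cube. Subtracting one of its points shows that $\mathcal D\cap[-L\sqrt P,L\sqrt P]$ has at least this measure. By (21), a maximal $L$-separated subset $\mathcal D_0$ of this intersection has at least $\sqrt Pe^{-O(\ell^d)}$ points. Take $\mathcal A=\mathcal D_0/L$.

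Each $\lambda_{jk}$ is either $1$ or a coordinate of $\boldsymbol\lambda$. Hence $\sum_k\lambda_{jk}\mathcal D_0\subset\mathcal B(\ell,\tau)$. For some $\rho=e^{-O(\ell)}\le1$, the $\rho$-neighborhood of this sumset lies in $\mathcal B(\ell,2\tau)$. It also lies in an interval of length $O(L\sqrt P)$, so by (21) its measure is at most $\sqrt Pe^{O(\ell^d)}$.

A maximal $\rho$-separated subset of the sumset therefore has at most $\sqrt Pe^{O(\ell^d)}$ points. Divide it by $L$ to obtain $\mathcal Q_j$. Replacing $\lambda_{jk}$ by $\lambda^P_{jk}$ moves the points of $\sum_k\lambda_{jk}\mathcal A$ by $O(P^{-1/2})$. So $\delta=\rho/L+O(P^{-1/2})=O(1/L)$.

*Part (b).* For each of the $L$ tuples $\mathbf p\in\mathcal P_\ell^m$, let $v(\mathbf p)=\sum_i\omega_ip_i(\boldsymbol\lambda)$. Draw $\mathbf p,\mathbf p'$ independently and uniformly, and let $\mu=\max_i|p_i(\boldsymbol\lambda)-p_i'(\boldsymbol\lambda)|$. The set $\mathcal P_\ell$ is a disjoint union of translates of $\mathcal P_{r(u)}$. By (20),

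$$\Pr[\mu<1/u]\le(2/L_{r(u)})^m=O(1/u),\qquad1\le u\le L.$$

Given the two tuples, the probability over $\omega$ that $|v(\mathbf p)-v(\mathbf p')|\le1/L$ is at most $\min\{1,2/(L\mu)\}$. Summing over dyadic ranges of $\mu$ bounds the overall probability by $O((\log L)/L)$.

Thus, for some $\omega$, the graph joining tuples with values within $1/L$ has average degree $O(\log L)$. By Turán's theorem, there are $\Omega(L/\log L)$ tuples with $1/L$-separated values.

Now evaluate these tuples at $\boldsymbol\lambda^P$ instead of $\boldsymbol\lambda$. Each value moves by at most $e^{O(\ell)}/P\le1/(4L)$. After multiplication by $2L$, the values are $1$-separated and have magnitude at most $\sqrt Pe^{O(\ell)}$. Some interval of length $\sqrt P$ contains a fraction $e^{-O(\ell)}$ of them. Translate those into $[-\sqrt P,\sqrt P]$ to obtain $\mathcal A$. By the maximality of $\ell$, we have $L\ge\sqrt Pe^{-O(\ell^d)}$, so $\mathcal A$ is large enough.

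Up to a fixed translation, every point of $\sum_k\lambda^P_{jk}\mathcal A$ has the form $2L\sum_i\omega_i\tilde p_i(\boldsymbol\lambda^P)$. Here each $\tilde p_i$ has degree at most $\ell$ in each variable and integer coefficients in $[0,K2^\ell)$. There are at most

$$(K2^\ell)^{m(\ell+1)^d}=Le^{O(\ell^d)}\le\sqrt Pe^{O(\ell^d)}$$

such points. We take $\mathcal Q_j$ to be the sumset itself, so $\delta=0$. ∎

### 4) Completion of the proof

Part 3 follows from Lemmas 3 and 4(b), since there $\ell^d=O((\log P)^{d/(d+1)})$.

For the upper bound on the loss in part 2, take $\ell=\lfloor c_3\Delta^{1/d}\rfloor$ with a small constant $c_3$. If $c$ is large, then $L\le\sqrt P$ throughout the stated range. Once $\Delta$ exceeds a constant, Lemmas 3 and 4(a) give

$$\varepsilon(\Delta)=O(L^{-2})=O\big(e^{-\Omega(\Delta^{1+1/d})}\big).$$

For smaller $\Delta\ge0$, part 1 and the monotonicity of $C_{\rm sum}$ give $\varepsilon(\Delta)=O(1)$.

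For the lower bound, note that the $2^{\ell^{d+1}}$ values of $\mathcal P_\ell$ lie in an interval of length $e^{O(\ell)}$. Subtracting the two closest gives a nonzero polynomial with

$$t(p)=O(\ell),\qquad|p(\boldsymbol\lambda)|\le e^{O(\ell)}2^{-\ell^{d+1}}.\tag{22}$$

Take $\ell=\lceil c_4(1+\Delta)^{1/d}\rceil$ with a large constant $c_4$. Then $p$ satisfies the hypothesis of Theorem 2. By (1),

$$p(\boldsymbol\lambda)^2\ge\exp\big(-O((1+\Delta)^{1+1/d})\big).$$

If $c$ is large, this is at least $2/P$ throughout the stated range. Theorem 2 then gives $\varepsilon(\Delta)\ge p(\boldsymbol\lambda)^2/2$, which completes the proof. ∎

## Appendix D: Proof of Theorem 3

Suppose that some $\lambda_{jk}$ is transcendental, and fix $\Delta\ge0$. Apply the argument of (22) to polynomials in that one variable. For large $\ell$, it gives a polynomial $p$, independent of $P$, that satisfies the hypothesis of Theorem 2. Hence $\liminf_{P\to\infty}\varepsilon(\Delta)\ge p(\boldsymbol\lambda)^2>0$.

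Now suppose that all the $\lambda_{jk}$ are algebraic. They generate a real number field of some degree $r$, with integral basis $\beta_1,\dots,\beta_r$. Consider the $Q^r$ numbers $\sum_ia_i\beta_i$ with integers $0\le a_i<Q$. A nonzero difference of two of them has norm at least one in absolute value, and its conjugates are $O(Q)$. So these numbers are $\Omega(Q^{1-r})$-separated.

Scale them by a constant times $Q^{r-1}$ to get a $1$-separated set $\mathcal A$ of magnitude $O(Q^r)$. Choose $Q^r=\Theta(\sqrt P)$ so that $\mathcal A\subset[-\sqrt P,\sqrt P]$. Multiplication by $\lambda_{jk}$ is a fixed rational matrix in the chosen basis. Hence each sumset $\sum_k\lambda_{jk}\mathcal A$ has $O(Q^r)$ points. Passing to $\lambda^P_{jk}$ moves these points by $O(P^{-1/2})$.

Thus $\mathcal A$ is an $(O(1),O(P^{-1/2}))$-constellation. Lemma 3 gives $\varepsilon(\Delta)=O(1/P)$ for a fixed $\Delta$. ∎
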